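# The Carathéodory Threshold in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a point *$k$-point stationary* for an $L$-Lipschitz function on $\mathbb R^d$ if some convex combination of $k$ generalized gradients, taken within distance $\delta$ of it, has norm at most $\epsilon$. For $k=1$ this is near Clarke stationarity, which takes exponentially many queries to achieve. Once $k$ reaches the order of $\min\{d,L^2/\epsilon^2\}$, the exact and approximate Carathéodory theorems reduce it to Goldstein stationarity, which is tractable. We prove that the Carathéodory bound is the threshold of tractability. For every $k\le c\min\{d,L^2/\epsilon^2\}$, where $c>0$ is an absolute constant, any randomized algorithm with any local oracle needs $\exp(\Omega(d/k))$ queries, even on $C^\infty$ functions. Consequently, the Carathéodory certificates used for deterministic verification cannot be substantially shortened at the points that efficient algorithms find, however powerful the prover. We also show that the exponent must decay with $k$: a zeroth-order sampler finds a $k$-point stationary point with $\exp(\tilde O(\frac dk\sqrt{L/\epsilon}))$ queries, up to polynomial factors.

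## 1 Introduction

Write $\mathcal F(L,\Delta)$ for the class of $L$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$. We ask which local guarantees an efficient algorithm can give for the problem

$$\inf_{x\in\mathbb R^d}f(x).\tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B(x,r)$ is a closed ball. The generalized gradient $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$ (Clarke, 1990).

**Two Solution Concepts.** The complexity theory of Problem (1) is organized around the following notions.

**Definition 1** (Near Clarke and Goldstein Stationary Points). *Let $\Gamma_\delta(x)=\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. The point $x$ is **$\delta$-near Clarke $\epsilon$-stationary** if $\Gamma_\delta(x)$ contains a vector of norm at most $\epsilon$. It is **Goldstein $(\epsilon,\delta)$-stationary** if $\operatorname{conv}\Gamma_\delta(x)$ does.*

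The first notion requires $\exp(\Omega(d))$ queries (Kornowski & Shamir, 2021). The second is achieved by randomized algorithms at a dimension-free rate (Zhang et al., 2020). The only difference between them is the convex hull.

**Certificates.** The paper *On the Verification Complexity of Deterministic Nonsmooth Nonconvex Optimization*, cited below as [VC], observes that little of this hull is needed. By the exact and approximate Carathéodory theorems, a prover can convince a deterministic verifier of Goldstein stationarity by exhibiting $d+1$, or $O(L^2/\epsilon^2)$, nearby gradients. The length of such a certificate defines a scale of solution concepts.

**Definition 2** ($k$-Point Stationary Point). *The point $x$ is **$(k,\epsilon,\delta)$-stationary** for $f$ if there are $g_1,\dots,g_k\in\Gamma_\delta(x)$ whose convex hull contains a vector of norm at most $\epsilon$.*

**Main Questions.** The case $k=1$ is near Clarke stationarity, and $k\ge d+1$ is Goldstein stationarity. The known lower bound concerns only $k=1$. Its hard function looks like a cone outside a hidden channel, and on opposite sides of the apex of a round cone two gradients already cancel. One could therefore hope for an efficient guarantee with very small $k$.

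**Q1.** *How many gradients must be combined before stationarity becomes tractable?*

By Ekeland's principle, every $C^1$ function in $\mathcal F(L,\Delta)$ has points certified by a single gradient. A user of a verifier, however, needs certificates for points that can be found.

**Q2.** *Can an efficient algorithm output points with shorter deterministic certificates than those of [VC]?*

Finally, one may ask what a short certificate costs when it is out of efficient reach.

**Q3.** *How does the query complexity depend on $k$ in the intractable range?*

**Our Contribution.** We answer Q1 and Q2 up to constant factors in high dimension, and give upper and lower bounds for Q3.

**Result I (Section 3).** Our main theorem locates the threshold.

**Theorem 1** (Informal, see Theorem 5 and Corollary 1). *Finding a $(k,\epsilon,\delta)$-stationary point has dimension-free polynomial complexity if $k\ge\min\{d+1,2L^2/\epsilon^2\}$. It takes $\exp(\Omega(d/k))$ queries if $k\le c\min\{d,L^2/\epsilon^2\}$.*

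The algorithm is not asked to produce the $k$ gradients. We show that near its output they do not exist.

**Result II (Section 4).** Every deterministic first-order certificate is essentially of the form in Definition 2. This gives a negative answer to Q2.

**Theorem 2** (Informal, see Corollary 2). *For every algorithm making $T\ge2$ queries there is a $C^\infty$ function on which, with probability at least $1/2$, certifying its output takes $\Omega(\min\{L^2/\epsilon^2,d/\log T\})$ deterministic first-order queries, even with an omnipotent prover.*

**Result III (Section 5).** The exponent in Theorem 1 cannot be replaced by $\Omega(d)$ uniformly in $k$.

**Theorem 3** (Informal, see Theorem 7). *Up to polynomial factors, $\exp(\tilde O(\frac dk\sqrt{L/\epsilon}))$ function values suffice to find a $(k,\epsilon,\delta)$-stationary point.*

The two exponents differ by a factor of order $\sqrt{L/\epsilon}\,\log(L/\epsilon)$. We do not close this gap.

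### 1.1 Prior Work

Zhang et al. (2020) gave the first dimension-free algorithm for the notion of Goldstein (1977). Davis et al. (2022) and Tian et al. (2022) extended it to standard oracles, and Cutkosky et al. (2023) obtained the rate $O(\delta^{-1}\epsilon^{-3})$ with stochastic gradients. Kornowski (2026a) proved a matching bound for zero-respecting algorithms with exact gradients, using a construction that also involves order statistics. For deterministic algorithms, the linear lower bounds of Jordan et al. (2023) and Tian & So (2024) were made exponential by Kornowski (2026b) and Ding & Yuan (2026). These exponential bounds do not apply to randomized algorithms.

The closest result to ours is the case $k=1$, due to Kornowski & Shamir (2021) and preceded by Shamir (2020). We borrow their plan of hiding a descent route by concentration of measure and hiding its entrance by a one-dimensional search problem. Their entrance is a single point. Ours is a high-dimensional union of ridges, and we must control combinations of gradients taken at unrelated places.

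The approximate Carathéodory theorem is due to Maurey; see Barman (2015). It is tight for suitable finite sets of vectors (Mirrokni et al., 2017). This does not settle Q1, since an algorithm chooses its ball, and $\Gamma_\delta(x)$ includes the mixtures of gradients on every ridge crossing that ball. Lewis & Wylie (2019) use the Carathéodory number of limiting gradients to bound the bundle size of a local Newton method.

Our algorithm is the proximal sampler (Titsias & Papaspiliopoulos, 2018; Lee et al., 2021). Entropy dissipation is a known source of stationarity guarantees in non-log-concave sampling (Balasubramanian et al., 2022; Chewi & Wibisono, 2026). The new step is to deduce from it that a short certificate exists.

## 2 Setup and Problem Definition

**Oracle Access.** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. The zeroth-order oracle returns $f(x)$. The first-order oracle also returns $\partial f(x)$, and $\nabla f(x)$ when it exists. Queries and answers are exact. We use the class $\mathcal F(L,\Delta)$, as Kornowski & Shamir (2021) do, whereas [VC] considers bounded functions. We assume $\delta>0$ and $0<\epsilon\le L$.

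**Finding & Verification Complexity.**

**Definition 3** (Finding). *$Q_k$ is the least $T$ such that some randomized algorithm with $T$ first-order queries outputs a $(k,\epsilon,\delta)$-stationary point with probability at least $2/3$, for every $f\in\mathcal F(L,\Delta)$.*

**Definition 4** (Verifying). *A **$k$-query verifier** is a deterministic algorithm that receives a point $x$, exchanges messages with a prover, makes at most $k$ first-order queries, and accepts or rejects. It is **sound** if, for every $f\in\mathcal F(L,\Delta)$ and every prover, it accepts only Goldstein $(\epsilon,\delta)$-stationary points.*

The tractable side of the threshold follows from known results.

**Fact 1** (Davis et al., 2022). *If $\Delta\ge3L\delta$, a randomized algorithm finds a Goldstein $(\epsilon,\delta)$-stationary point with probability at least $2/3$ using $O\big(\frac{\Delta L^2}{\delta\epsilon^3}\log\frac{\Delta}{\delta\epsilon}\big)$ first-order queries.*

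**Lemma 1** (cf. Theorems 4 and 5 of [VC]). *If $k\ge\min\{d+1,2L^2/\epsilon^2\}$, then every Goldstein $(\epsilon/\sqrt2,\delta)$-stationary point is $(k,\epsilon,\delta)$-stationary.*

*Proof.* For $k\ge d+1$, use Carathéodory's theorem. Otherwise take a distribution on $\Gamma_\delta(x)$ whose mean has norm at most $\epsilon/\sqrt2$. The average of $k$ independent samples has expected squared norm at most $\epsilon^2/2+L^2/k\le\epsilon^2$. □

## 3 Lower Bounds Below the Carathéodory Threshold

Let $S_s(u)$ be the sum of the $s$ largest entries of $u\in\mathbb R^d$. Up to a change of coordinates, the algorithm will see the convex function

$$G_0(u)=S_s(u)-\frac sd\sum_{i=1}^du_i\ \ge\ 0.$$

Away from ties, its gradient equals $-s/d$ in all but $s$ coordinates, so about $d/s$ such gradients are needed for cancellation. At a large tie, however, a single generalized gradient can be spread over all coordinates. The next theorem repairs every tie at once, using a hidden half of the coordinates.

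**Theorem 4** (Construction for $k$-Point Stationarity). *Let $s\ge1$ be an integer, $d\ge20s$ and $\rho>0$. Partition $[d]$ into $V$ and $W$ with $|V|=\lfloor d/2\rfloor$. There is a piecewise affine function $G:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *$G$ is $4\sqrt s$-Lipschitz and $G(0)=s\rho$.*
2. *Suppose that the entries of $u$ are pairwise more than $\rho$ apart, and that at least $2s$ of the $6s$ largest are indexed by $W$. Then $G(u)=G_0(u)$.*
3. *For every $u$ there is $J(u)\subseteq V$ with $|J(u)|\le5s-1$ such that, on the cube $\|u'-u\|_\infty<\rho/2$, the function $G(u')+\frac sd\sum_ju'_j$ is nonincreasing in each coordinate of $V\setminus J(u)$.*

Property 3 holds everywhere, including at ties, and it excludes short certificates. Property 2 hides the partition from queries that avoid near ties. To make all queries avoid them, we distort each coordinate at random. The proofs of Theorem 4 and of the following lemma are in Appendices A and B.

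**Lemma 2** (Hiding Ties). *Let $N\ge1$, $p\in(0,1)$ and $h>0$. There are $\rho\in(0,h)$ and a random map $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d))$ with the following properties.*

1. *Each $\varphi_i$ is continuous and piecewise affine, with slopes in $[\frac12,1]$ and $|\varphi_i(0)|\le h/4$.*
2. *Let $x^1,\dots,x^N$ be chosen so that $x^n$ depends only on independent coins and on the restrictions of $\varphi$ to $\mathbb B(x^m,\rho)$ for $m<n$. With probability at least $1-p$, the entries of each vector $\varphi(x^n)$ are pairwise more than $2\rho$ apart.*

**Theorem 5** (Main Lower Bound). *Let $\Delta\ge3L\delta$ and*

$$1\le k\le\min\Big\{\frac d{20},\Big(\frac{L}{102\,\epsilon}\Big)^2\Big\}.$$

*For every randomized algorithm making $T$ queries to any local oracle, there is a $C^\infty$ function $f\in\mathcal F(L,\Delta)$ on which its output is $(k,\epsilon,\delta)$-stationary with probability at most*

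$$(T+2)\exp\Big(-\frac d{120k}\Big).$$

*Proof.* Put $s=\lfloor d/(20k)\rfloor\ge d/(40k)$. Take $\varphi$ and $\rho$ from Lemma 2 with $N=T+1$, $p=e^{-s/3}$ and $h=\delta/\sqrt d$. Independently choose a uniformly random set $V$ of size $\lfloor d/2\rfloor$, and take $G$ from Theorem 4. Let $\psi$ be a $C^\infty$ probability density supported in $\mathbb B(0,\rho/8)$. With $\kappa=L/(4\sqrt s)$, define

$$f=\psi*\max\{\kappa\,G\circ\varphi,\,-2L\delta\},\qquad f_0=\psi*(\kappa\,G_0\circ\varphi).$$

The function $f$ is $C^\infty$, is $L$-Lipschitz, and is at least $-2L\delta$. Moreover,

$$f(0)\le\kappa s\rho+L\big(\sqrt d\,h/4+\rho/8\big)\le L\delta.$$

Hence $f\in\mathcal F(L,\Delta)$.

*The algorithm sees only $f_0$.* Run it on $f_0$. Let $x^1,\dots,x^T$ be its queries and $x^N$ its output. The answer at $x^n$ is determined by $\varphi$ on $\mathbb B(x^n,\rho)$. By Lemma 2, except with probability $p$, every $\varphi(x^n)$ has entries more than $2\rho$ apart.

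This run is independent of $V$. Given the run and $\varphi$, the number of indices from $W$ among the $6s$ largest entries of $\varphi(x^n)$ is hypergeometric with mean at least $3s$. By Hoeffding's inequality, it is below $2s$ with probability at most $e^{-2s^2/(6s)}=p$.

Thus, except with probability $(N+1)p$, neither failure occurs for any $n$. Assume this from now on. For $y\in\mathbb B(x^n,\rho/4)$, the entries of $\varphi(y)$ have the same order as those of $\varphi(x^n)$ and are more than $\rho$ apart. Property 2 gives $G(\varphi(y))=G_0(\varphi(y))\ge0$. Therefore $f=f_0$ near each $x^n$. By locality and induction, the run on $f$ with the same coins is identical and outputs $x=x^N$.

*The output has no short certificate.* Since $G(\varphi(x))\ge0$, the truncation at $-2L\delta$ is inactive on $\mathbb B(x,\delta+\rho/4)$. Let $y\in\mathbb B(x,\delta)$. Property 3 and the bound $\varphi_i'\ge1/2$ show that $\partial_i(G\circ\varphi)\le-s/(2d)$ almost everywhere on $\mathbb B(y,\rho/4)$, for each $i\in V\setminus J(\varphi(y))$. After convolution,

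$$\partial_if(y)\le-\frac{\kappa s}{2d}\qquad\text{for all }i\in V\setminus J(\varphi(y)).\tag{2}$$

For any $y_1,\dots,y_k\in\mathbb B(x,\delta)$, inequality (2) holds at all $k$ points simultaneously in at least

$$\lfloor d/2\rfloor-k(5s-1)\ge d/4$$

coordinates. Every convex combination of the gradients $\nabla f(y_j)$ therefore has norm at least

$$\frac{\kappa s}{2d}\cdot\frac{\sqrt d}2=\frac L{16}\sqrt{\frac sd}\ge\frac{L}{16\sqrt{40k}}>\frac{L}{102\sqrt k}\ge\epsilon.$$

The success probability, averaged over $\varphi$ and $V$, is at most $(T+2)e^{-s/3}$. Some fixed choice of $\varphi$ and $V$ satisfies the same bound. □

**Corollary 1** (The Threshold). *Let $\Delta\ge3L\delta$.*

1. *If $k\ge\min\{d+1,2L^2/\epsilon^2\}$, then $Q_k=\tilde O(\Delta L^2\delta^{-1}\epsilon^{-3})$.*
2. *If $Q_k\le T$, then $k\ge\min\big\{(\frac L{102\epsilon})^2,\frac d{120\ln(2T+4)}\big\}$.*

*In particular, for fixed $L,\Delta,\epsilon,\delta$, the least $k$ for which $Q_k=e^{o(d)}$ is $\Theta(L^2/\epsilon^2)$.*

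*Proof.* Part 1 combines Fact 1 and Lemma 1. If $k$ is below the minimum in Part 2, then Theorem 5 applies and bounds the success probability by $1/2$. □

## 4 Verification of Efficiently Found Points

For $C^1$ functions, the verifier of [VC] certifies a $(k,\epsilon,\delta)$-stationary point with $k$ queries. A general verifier may also use function values, distant queries and interaction. The next theorem shows that these change only constants.

**Theorem 6** (Certificates Are Convex Combinations). *Let $k\ge1$, $d>2k+2$, $\Delta\ge4L\delta$ and $\epsilon\le L/16$. Let $f\in\mathcal F(L/4,\Delta/2)$ be $C^1$. If some prover makes a sound $k$-query verifier accept $x$ on $f$, then $x$ is $(k,2\epsilon,\delta)$-stationary for $f$.*

The proof, in Appendix C, adds a slope in a direction that the verifier has not examined, as in Jordan et al. (2023) and Tian & So (2024).

**Corollary 2.** *Let $\Delta\ge4L\delta$ and $1\le k\le\min\{d/20,(L/(816\epsilon))^2\}$. For every randomized algorithm making $T$ local queries there is a $C^\infty$ function $f\in\mathcal F(L,\Delta)$ with the following property. With probability at least $1-(T+2)e^{-d/(120k)}$, no prover can make any sound $k$-query verifier accept the algorithm's output.*

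*Proof.* Apply Theorem 5 with parameters $L/4$, $\Delta/2$ and $2\epsilon$, and then apply Theorem 6. □

## 5 Finding Short Certificates by Sampling

**Theorem 7** (Upper Bound). *For $1\le k\le d$, a randomized zeroth-order algorithm finds a $(k,\epsilon,\delta)$-stationary point of any $f\in\mathcal F(L,\Delta)$, with probability at least $2/3$, using at most*

$$\operatorname{poly}\Big(d,\,1+\frac\Delta{L\delta}\Big)\cdot\exp\Big(O\Big(\frac dk\sqrt{\frac L\epsilon}\,\log\frac{5L}\epsilon\Big)\Big)$$

*queries.*

The algorithm has a temperature $\tau$, a step size $\sigma$ and a horizon $T$. Let $\nu_x$ be the probability density proportional to

$$z\mapsto\exp\Big(-\frac{f(z)}\tau-\frac{\|z-x\|^2}{2\sigma^2}\Big).$$

---

1. Draw $Z_0\sim\mathcal N(0,\sigma^2I)$.
2. For $t=0,\dots,T-1$, draw $X_t\sim\mathcal N(Z_t,\sigma^2I)$ and then $Z_{t+1}\sim\nu_{X_t}$. The second draw is approximated by importance resampling.
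3. Output $X_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

---

The factor $d/k$ arises as follows. Near a point that is not $k$-point stationary, any $k$ samples can be moved downhill by one common translation. That translation is described by $\tilde O(d)$ bits, which is $\tilde O(d/k)$ bits per sample. It therefore cannot steer many samples into a much rarer set at the same time. This forces a downhill route wide enough for the chain to take, and the free energy must keep falling. Appendix D gives the proof.

## References

- [VC] *On the Verification Complexity of Deterministic Nonsmooth Nonconvex Optimization.* Manuscript.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. arXiv:2202.05214.
- Barman (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC.
- Chewi, Wibisono (2026). Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.
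- Clarke (1990). *Optimization and Nonsmooth Analysis.* SIAM.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- Davis, Drusvyatskiy, Lee, Padmanabhan, Ye (2022). A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.
- Ding, Yuan (2026). Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.
- Goldstein (1977). Optimization of Lipschitz continuous functions. *Mathematical Programming* 13.
- Jordan, Kornowski, Lin, Shamir, Zampetakis (2023). Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.
- Kornowski (2026a). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Kornowski (2026b). The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.
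- Kornowski, Shamir (2021). Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. COLT.
- Lewis, Wylie (2019). A simple Newton method for local nonsmooth optimization. arXiv:1907.11742.
- Mirrokni, Paes Leme, Vladu, Wong (2017). Tight bounds for approximate Carathéodory and beyond. ICML.
- Shamir (2020). Can we find near-approximately-stationary points of nonsmooth nonconvex functions? arXiv:2002.11962.
- Tian, So (2024). No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. arXiv:2210.06907.
- Tian, Zhou, So (2022). On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. ICML.
- Titsias, Papaspiliopoulos (2018). Auxiliary gradient-based sampling algorithms. *JRSS B* 80.
- Zhang, Lin, Jegelka, Jadbabaie, Sra (2020). Complexity of finding stationary points of nonsmooth nonconvex functions. arXiv:2002.04130.

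## A Proof of Theorem 4

Rank entries in decreasing order, and define two averages:

- $a(u)$ is the average of the entries of ranks $s+1,\dots,2s$ among $(u_i)_{i\in W}$;
- $b(u)$ is the average of the entries of ranks $4s+1,\dots,5s$ among $(u_i)_{i\in V}$.

Both functions are piecewise affine, nondecreasing in each coordinate, and $1$-Lipschitz for $\|\cdot\|_\infty$. Set

$$t(u)=\max\{a(u),b(u)\}+\rho,$$

$$G(u)=S_s\big((u-t(u)\mathbf 1)_+\big)+s\big(a(u)+\rho\big)-\frac sd\sum_{i=1}^du_i,$$

where the positive part is taken entrywise.

*Property 1.* The function $G$ is continuous and piecewise affine, and $G(0)=s\rho$. Almost everywhere,

$$\nabla G=\mathbf 1_I-|I|\,\nabla t+s\nabla a-\frac sd\mathbf 1$$

for some index set $I$ with $|I|\le s$. Here $\nabla t\in\{\nabla a,\nabla b\}$ and $\|\nabla a\|=\|\nabla b\|=1/\sqrt s$. Each of the four terms has norm at most $\sqrt s$.

*Property 2.* Let $u_{(j)}$ be the $j$-th largest entry of $u$. At least $2s$ of the top $6s$ entries are indexed by $W$, so $a(u)\ge u_{(6s)}$. At most $4s$ of them are indexed by $V$, so $b(u)\le u_{(6s+1)}$. Hence $t(u)=a(u)+\rho$.

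We also have $a(u)\le u_{(s+1)}$, and the separation of the entries gives $t(u)<u_{(s)}$. The first term of $G$ is therefore $S_s(u)-s(a(u)+\rho)$. Thus $G(u)=G_0(u)$.

*Property 3.* Let $J(u)=\{i\in V:u_i>b(u)\}$. Since $b(u)$ is at least the entry of rank $5s$ in $V$, we have $|J(u)|\le5s-1$. For $i\in V\setminus J(u)$ and $u'$ in the cube,

$$u'_i<b(u)+\rho/2<b(u')+\rho\le t(u').$$

So the $i$-th entry of $(u'-t(u')\mathbf 1)_+$ vanishes throughout the cube. Increasing $u'_i$ does not decrease $t$, and hence does not increase any other entry of this vector. It also leaves $a$ unchanged. Since $S_s$ is monotone, the claim follows. □

## B Proof of Lemma 2

Let $\theta=p/(16d^2N^3)$ and define

$$h_1=h,\qquad\rho_n=\theta h_n,\qquad h_{n+1}=\rho_n/7,\qquad\rho=\rho_N/2.$$

Take independent variables $U_{i,n,j}$, uniform on $[0,1]$, for $i\in[d]$, $n\in[N]$ and $j\in\mathbb Z$. Put

$$\varphi_i(v)=\frac34v+\frac1{4N}\sum_{n=1}^N\sum_{j\in\mathbb Z}U_{i,n,j}\,\big(h_n-|v-jh_n|\big)_+.$$

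For each $n$, the inner sum linearly interpolates values in $[0,h_n]$ on a grid of width $h_n$. Its slopes lie in $[-1,1]$. This proves Property 1.

For Property 2, fix the coins. After $x^m$ is chosen, reveal every $U_{i,n,j}$ with $|x^m_i-jh_n|\le2h_n$. These variables determine $\varphi$ on $\mathbb B(x^m,h_N)\supseteq\mathbb B(x^m,\rho)$. Each point is thus a function of the variables revealed earlier. Conditionally on those, the unrevealed variables remain independent and uniform.

Let $E_n$ be the event that

$$|\varphi_i(x_i^m)-\varphi_{i'}(x_{i'}^{m'})|>\rho_n\qquad\text{for all }i\ne i'\text{ and }m,m'\le n,$$

and let $E_0$ be the sure event. We show that $\Pr(E_{n-1}\setminus E_n)\le p/N$.

Call coordinate $i$ *fresh* at time $n$ if $|x_i^n-x_i^m|>3h_n$ for every $m<n$. For such an $i$, let $jh_n$ be a grid point nearest to $x_i^n$. The variable $U_{i,n,j}$ is unrevealed when $x^n$ is chosen, and its coefficient in $\varphi_i(x_i^n)$ is at least $h_n/(8N)$.

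Condition on the history and on all other variables. Then $\varphi_i(x_i^n)$ is uniform on an interval of length at least $h_n/(8N)$, while the at most $dN$ values $\varphi_{i'}(x^m_{i'})$ with $i'\ne i$ and $m\le n$ are fixed. It falls within $\rho_n$ of one of them with probability at most $16dN^2\theta$. A union bound over $i$ gives $p/N$.

It remains to consider pairs of values in which neither comes from a fresh coordinate at time $n$. There are none if $n=1$. Otherwise each of the two values is within $3h_n$ of a value of the same coordinate at a time before $n$. On $E_{n-1}$, their distance exceeds $\rho_{n-1}-6h_n=h_n\ge\rho_n$.

Summing over $n$ gives $\Pr(E_N)\ge1-p$, and $\rho_N=2\rho$. □

## C Proof of Theorem 6

Suppose that $x$ is accepted but is not $(k,2\epsilon,\delta)$-stationary. Let $y_1,\dots,y_k$ be the queries, padded arbitrarily if there are fewer, and let $g_i=\nabla f(y_i)$. By separation, there is a unit vector $v$ with $\langle g_i,v\rangle>2\epsilon$ whenever $y_i\in\mathbb B(x,\delta)$.

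Choose a unit vector $w$ orthogonal to $v$, to $x$, and to all $y_i$ and $g_i$. Let $P=I-ww^\top$. For a small $\eta\in(0,\delta)$, define

$$r(z)=\tfrac16\big(\eta-\min_i\|z-y_i\|\big)_+,\qquad\chi(z)=\operatorname{sign}(\langle w,z\rangle)\,\big(|\langle w,z\rangle|-r(z)\big)_+,$$

$$\tilde f(z)=f(Pz)+\tfrac L2\chi(z).$$

The function $\chi$ vanishes near each $y_i$, so $\tilde f$ and $f$ give the same answers to the queries. They also have equal values at $0$ and at $x$. At almost every $z$, one of two cases holds:

1. $\|\nabla\chi(z)-w\|\le1/6$;
2. $\nabla\chi(z)=0$ and $\|z-y_i\|<\eta$ for some $i$.

In particular, $\tilde f$ is $L$-Lipschitz. In the first case,

$$\langle\nabla\tilde f(z),v+w\rangle\ge-\frac L4+\frac L2\Big(1-\frac{\sqrt2}6\Big)\ge\frac L8\ge2\epsilon.$$

Consider the second case, with $z\in\mathbb B(x,\delta+\eta)$. If $\eta$ is small enough, then $y_i\in\mathbb B(x,\delta)$, and continuity of $\nabla f$ gives

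$$\langle\nabla\tilde f(z),v+w\rangle=\langle\nabla f(Pz),v\rangle>2\epsilon.$$

Since $\|v+w\|=\sqrt2$, the point $x$ is not Goldstein $(\epsilon,\delta)$-stationary for $\tilde f$.

Finally, replace $\tilde f$ by $\max\{\tilde f,\inf f-2L\delta\}$. This changes nothing near the queries or near $\mathbb B(x,\delta)$. The new function has initial gap at most $\Delta/2+2L\delta\le\Delta$, so it belongs to $\mathcal F(L,\Delta)$. A prover that repeats the original messages makes the verifier accept $x$ on it. This contradicts soundness. □

## D Proof of Theorem 7

Dividing $f$, $\epsilon$ and $\Delta$ by $L$, we may assume $L=1$. Call a point *bad* if it is not $(k,\epsilon,\delta)$-stationary. Set

$$M=\frac8{\sqrt\epsilon}\Big(\frac dk\ln\frac5\epsilon+6\Big),\qquad n=\lfloor\epsilon^{-1/2}\rfloor,\qquad R=\frac\delta{1000d},$$

$$\ell=\frac Rn,\qquad\tau=\frac\ell M,\qquad\sigma=\tau\sqrt M.$$

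Until Step 6, we assume exact samples from $\nu_x$.

**Step 1: Common descent.** Let $x$ be bad and $z_1,\dots,z_k\in\mathbb B(x,\delta/2)$. We claim that there are $y_0=0,y_1,\dots,y_n$ such that

$$\|y_j-y_{j-1}\|\le\ell,\qquad f(z_i+y_j)\le f(z_i)-\epsilon\ell j\qquad\text{for all }i\in[k],\ j\in[n].\tag{3}$$

Let $\Phi(y)=\max_i\{f(z_i+y)-f(z_i)\}$. By the rule for maxima (Clarke, 1990, Proposition 2.3.12), each element of $\partial\Phi(y)$ is a convex combination of one element from each $\partial f(z_i+y)$. For $\|y\|\le\delta/2$, it therefore has norm greater than $\epsilon$.

Let $y_j$ minimize $\Phi(y)+\epsilon\|y-y_{j-1}\|$ over $\mathbb B(y_{j-1},\ell)$. At an interior minimizer, $\partial\Phi$ would contain a vector of norm at most $\epsilon$. So $y_j$ is on the boundary, and $\Phi(y_j)\le\Phi(y_{j-1})-\epsilon\ell$. This proves (3).

**Step 2: Estimates for $\nu_x$.** Write $z=x+\sigma\xi$, and let $\varrho(\xi)$ be the density of $\nu_x$ relative to $\mathcal N(x,\sigma^2I)$. The function $\xi\mapsto f(x+\sigma\xi)/\tau$ is $\sqrt M$-Lipschitz. Let $F$ be this function minus its standard Gaussian mean. Gaussian concentration gives $\mathbb Ee^{-2F}\le e^{2M}$, and Jensen's inequality gives $\mathbb Ee^{-F}\ge1$. Hence

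$$\mathbb E\varrho^2\le e^{2M}.\tag{4}$$

By Cauchy–Schwarz, $\mathbb E_{\nu_x}e^{\|\xi\|^2/8}\le e^M2^{d/4}$. Jensen's inequality then yields

$$\mathbb E_{\nu_x}\|z-x\|^2\le10dM\sigma^2=10d\ell^2.\tag{5}$$

Similarly, $\Lambda(u):=\mathbb E_{\nu_x}e^{\langle u,\xi\rangle}\le e^{M+\|u\|^2}$, and $\Lambda(u)\Lambda(-u)\ge1$. For $\|y\|\le2\ell$, put $u=y/\sigma$, so that $\|u\|^2\le4M$. Since $\nu_{x+y}/\nu_x=e^{\langle u,\xi\rangle}/\Lambda(u)$,

$$\int\frac{\nu_{x+y}^2}{\nu_x}=\frac{\Lambda(2u)}{\Lambda(u)^2}\le\Lambda(2u)\Lambda(-u)^2\le e^{27M}.\tag{6}$$

**Step 3: Dissipation.** Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, and put

$$m(x,z)=\gamma(z-x)e^{-f(z)/\tau},\qquad c(x)=\int m(x,z)\,dz.$$

Let $p_t$ and $q_t$ be the densities of $Z_t$ and $X_t$. Let $r_{t,x}$ be the conditional density of $Z_t$ given $X_t=x$. Define

$$\mathcal E_t=\int p_t\ln p_t+\frac{\mathbb Ef(Z_t)}\tau,\qquad D_t=\mathbb E\,\mathrm{KL}(r_{t,X_t}\,\|\,\nu_{X_t}).$$

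The relative entropy of $(X_t,Z_t)$ with respect to $m$ is $\mathcal E_t$. By the chain rule, it also equals $\int q_t\ln(q_t/c)+D_t$. The relative entropy of $(X_t,Z_{t+1})$ with respect to $m$ is $\int q_t\ln(q_t/c)$. Conditioning on the second variable shows that this is at least $\mathcal E_{t+1}$. Thus $D_t\le\mathcal E_t-\mathcal E_{t+1}$.

By (5) and the triangle inequality, $(\mathbb E\|Z_T\|^2)^{1/2}\le6T\sigma\sqrt{dM}$. Gaussians maximize entropy for a given second moment, and $\mathbb Ef(Z_0)\le f(0)+\sigma\sqrt d$. Therefore

$$\sum_{t<T}D_t\le\frac\Delta\tau+\sqrt{dM}+d\ln(6T\sqrt M).\tag{7}$$

**Step 4: The exceptional set.** Fix $t$, and write $w=q_t/c$ and $r_x=r_{t,x}$. Define

$$B=\Big\{x:\mathrm{TV}(r_x,\nu_x)>\frac{e^{-27M}}{4n^2}\Big\}.$$

The inequalities of Pinsker and Markov give

$$\Pr(X_t\in B)\le4n^2e^{27M}\sqrt{D_t}.\tag{8}$$

With $v=p_te^{f/\tau}$, we have $w(x)=\int v\,\nu_x$ and $r_x=v\,\nu_x/w(x)$. For $x\notin B$ and $\|y\|\le2\ell$, Cauchy–Schwarz and (6) give

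$$
\begin{aligned}
\frac{w(x+y)}{w(x)}=\int\frac{r_x}{\nu_x}\,\nu_{x+y}
&\ge1-\int\Big(1-\frac{r_x}{\nu_x}\Big)_+\nu_{x+y}\\
&\ge1-\sqrt{\mathrm{TV}(r_x,\nu_x)\,e^{27M}}\ \ge\ 1-\frac1{2n}.
\end{aligned}\tag{9}
$$

**Step 5: Counting translations.** Let $(X,Z)=(X_t,Z_{t+1})$. Its density is $w(x)m(x,z)$. To localize it, let $\Omega=X+U$, where $U$ is independent with density proportional to $e^{-\|u\|/R}$. Write $\Pr_\omega$ for the law of $(X,Z)$ given $\Omega=\omega$, and $\pi_\omega$ for its density. For $\|y\|\le R$,

$$K_y(x,z):=\frac{\pi_\omega(x+y,z+y)}{\pi_\omega(x,z)}\ge e^{-1}\,\frac{w(x+y)}{w(x)}\,e^{(f(z)-f(z+y))/\tau}.\tag{10}$$

Let $E$ be the event that $X$ is bad and that both $X$ and $Z$ lie in $\mathbb B(\Omega,\delta/4)$.

*Claim. If $\Pr_\omega(X\in B)\le e^{-M}$, then $\Pr_\omega(E)<1/16$.*

Suppose that $\Pr_\omega(X\in B)\le e^{-M}$ and $\Pr_\omega(E)\ge1/16$. Put $H=\epsilon nM/2$, so that

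$$\tau H=\epsilon R/2\le\ell/2,\qquad\sqrt\epsilon\,M/4\le H\le M/2.$$

Fix an $(\epsilon R/2)$-net $\mathcal Y\subseteq\mathbb B(0,R)$ of this ball that contains $0$ and has at most $(5/\epsilon)^d$ points. For $y\in\mathcal Y$, define

$$A_y=\{(x,z):K_y(x,z)\ge e^H/6\},$$

$$C_y=\{(x,z):x+y\in B,\ K_y(x,z)\ge e^{-H}/6\}.$$

Integrating the translated density gives

$$\Pr{}_\omega(A_y)\le6e^{-H},\qquad\Pr{}_\omega(C_y)\le6e^H\Pr{}_\omega(X\in B)\le6e^{-M/2}.$$

Draw $k$ independent pairs $(x_i,z_i)$ from $\pi_\omega$. With probability at least $16^{-k}$, all of them satisfy $E$. In that case $x_1$ is bad and every $z_i$ lies in $\mathbb B(x_1,\delta/2)$.

Take the path from (3) and round it to points $\tilde y_j\in\mathcal Y$, with $\tilde y_0=0$. Its steps have length at most $2\ell$, and for all $i$ and $j$,

$$f(z_i+\tilde y_j)\le f(z_i)+\tau H,\qquad f(z_i+\tilde y_n)\le f(z_i)-\tau H.$$

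For each $i$, let $j_i$ be the first $j<n$ with $x_i+\tilde y_j\in B$. Set $j_i=n$ if there is none. Iterating (9) gives $w(x_i+\tilde y_{j_i})\ge w(x_i)/2$. By (10), the pair $(x_i,z_i)$ lies in $C_{\tilde y_{j_i}}$ if $j_i<n$, and in $A_{\tilde y_n}$ otherwise.

Hence either some $A_y$ contains at least $k/2$ pairs, or some $C_y$ contains at least $k/(2n)$ pairs. A fixed set of probability at most $6e^{-b}$, with $b\ge0$, contains at least $a$ of the pairs with probability at most $2^k6^ke^{-ab}$. A union bound over $\mathcal Y$ now gives

$$
\begin{aligned}
16^{-k}&\le(5/\epsilon)^d\,12^k\big(e^{-kH/2}+e^{-kM/(4n)}\big)\\
&\le2\,(5/\epsilon)^d\,12^ke^{-k\sqrt\epsilon M/8}=2\cdot12^ke^{-6k}.
\end{aligned}
$$

This is false because $e^6>384$. The claim follows.

By the claim and Markov's inequality, $\Pr(E)\le1/16+e^M\Pr(X\in B)$. Also $\mathbb E\|U\|=dR$, and $\mathbb E\|Z-X\|\le4dR$ by (5). The probability that either of these norms exceeds $\delta/8$ is at most $40dR/\delta=0.04$. Together with (8), this gives

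$$\Pr(X_t\text{ is bad})\le\frac1{16}+0.04+4n^2e^{28M}\sqrt{D_t}.\tag{11}$$

**Step 6: Query count.** Take $T=\lceil d^2(1+\Delta/\delta)e^{CM}\rceil$ for a sufficiently large absolute constant $C$. We have $n\le M$ and $1/\tau=1000dnM/\delta$. By (7) and Jensen's inequality, the last term of (11) is at most $0.05$ on average over $t$.

To approximate a draw from $\nu_x$, evaluate $f$ at $N$ independent samples from $\mathcal N(x,\sigma^2I)$. Select one with probability proportional to $e^{-f/\tau}$.

Let $\bar\varrho$ be the empirical mean of $\varrho$. For an event $A$, let $\bar\varrho_A$ be the empirical mean of $\varrho\mathbf 1_A$. The selected point lies in $A$ with probability $\mathbb E[\bar\varrho_A/\bar\varrho]$, whereas $\nu_x(A)=\mathbb E\bar\varrho_A$. Since $\bar\varrho_A\le\bar\varrho$, these differ by at most

$$\mathbb E|1-\bar\varrho|\le e^M/\sqrt N,$$

by (4). With $N=\lceil400T^2e^{2M}\rceil$, the implemented chain is within total variation distance $0.05$ of the exact one.

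The output is therefore bad with probability at most $1/16+0.04+0.05+0.05<1/3$. The number of queries is $TN=\operatorname{poly}(d,1+\Delta/\delta)\,e^{O(M)}$. For $k\le d$, we have $M=O\big(\frac dk\epsilon^{-1/2}\log\frac5\epsilon\big)$, which completes the proof. □
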